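# The oracle property of mixture composite regression models with an unknown splicing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies feature selection in the mixture composite regression model of Fung, Tzougas and Wüthrich when the splicing threshold is estimated. Their oracle theorem takes the threshold as known. We prove that every global maximizer of the group-fused penalized likelihood selects the correct model with probability tending to one, with no condition on the density at the splice. It is asymptotically equivalent to the estimator that knows both the model and the threshold if and only if the jump of the log-density at the splice is of larger order than $n^{-1/4}$. At each fixed parameter the threshold is estimated at the locally minimax rate $n^{-1/r}$, for an explicit integer $r$, and we derive the limit laws. We also construct confidence sets that are valid uniformly across these regimes.

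## 1 Introduction

A claim severity model has to describe a multimodal body of attritional claims, a heavy tail of large claims, and the effect of rating factors on both. Fung, Tzougas and Wüthrich (2021), FTW below, do this by splicing a Gamma mixture regression to a Lomax regression. A group-fused penalty removes variables and merges levels. Under abstract regularity conditions, they show that a $\sqrt n$-consistent local maximizer exists, selects the correct model and is asymptotically normal.

That theory treats the splicing threshold as a known constant. In applications the threshold comes from the same data, and FTW note that its choice is often subjective. Estimating it by likelihood raises three difficulties.

1. **Non-smoothness.** The likelihood is discontinuous in the threshold.
2. **Unknown behavior at the splice.** The true density may jump, have a kink, or be several times differentiable. It may also be close to any of these cases.
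3. **Confounding.** A change of the threshold can be offset by a change of the mixing probabilities. As a result, no estimator of the penalized coefficients need be locally uniformly $\sqrt n$-consistent.

Three streams of literature are related to these difficulties.

- **Penalized mixture regression.** The oracle property of Fan and Li (2001) was carried over to mixtures by Khalili and Chen (2007) and Khalili (2010). Städler et al. (2010) allow many covariates, and Khalili et al. (2026) allow an overspecified number of components. In these models the density is smooth in all parameters.
- **Composite models.** The threshold is commonly fixed in advance (Reynkens et al., 2017) or tied to the other parameters by smoothness constraints (Cooray and Ananda, 2005); see Belzile and Davison (2026) for a review. Balakrishna (2026) obtains $\sqrt n$-normal threshold estimation in a two-piece Pareto model with continuity imposed and no covariates.
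- **Change points.** Jumps give the rate $n^{-1}$ and Poisson-type limits (Chernoff and Rubin, 1956; Ibragimov and Has'minskii, 1981; Chan, 1993). Shrinking jumps give Brownian limits (Hansen, 2000). Lee et al. (2018) prove oracle properties for sparse quantile regression with a change point. Slow rates at smooth joins go back to Feder (1975). The closest work is Hidalgo, Lee and Seo (2019), who treat jumps and kinks together in linear regression. At a kink their threshold estimator has rate $n^{-1/3}$, while the coefficients keep their known-threshold limit law.

To our knowledge, no oracle theorem is available for composite regression with an estimated threshold. The conclusion of Hidalgo, Lee and Seo on the coefficients turns out to be false in this model. Our contributions are as follows.

Firstly, we prove selection consistency for global maximizers, uniformly over the behavior at the splice. The usual SCAD tuning suffices even when the coefficients converge much more slowly than $n^{-1/2}$. Identifiability and nonsingularity of the information are proved from explicit conditions.

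Secondly, we give a necessary and sufficient condition for the full oracle property. When it fails, no other estimator has the property throughout a neighborhood.

Thirdly, we determine the optimal rate and the likelihood ratio limit at every parameter considered. The exponent is $r=\min(2k+1,2m)$. Here $k$ is the order of contact of body and tail, and $m$ is the first order at which the mixing probabilities cannot offset the threshold. The limits for even $r$ are of the type found by Rotnitzky et al. (2000) in smooth models with singular information.

Finally, we construct confidence sets for the threshold and the coefficients that require no knowledge of $r$.

Section 2 recalls the model and Section 3 defines the estimator. Section 4 states the results, Section 5 gives examples and Section 6 concludes. Assumptions and proofs are in the Appendix.

## 2 Modeling framework

Let $Y>0$ be a claim size. Let $x\in\mathbb R^D$ be a covariate vector with first coordinate $1$ and law $P_x$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(P_x)$-norm. The Gamma and Lomax densities are
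$$
f(y;\mu,\phi)=\frac{(\phi\mu)^{-1/\phi}}{\Gamma(1/\phi)}y^{1/\phi-1}e^{-y/(\phi\mu)},\qquad h(y;\theta,\eta)=\frac{\eta\theta^\eta}{(y+\theta)^{\eta+1}}.
$$
Put $f_j(y|x)=f(y;e^{\beta_j^Tx},\phi_j)$ and $h(y|x)=h(y;\theta,e^{\nu^Tx})$, with distribution functions $F_j$ and $H$. The FTW model is
$$
h_Y(y|x;\vartheta)=\sum_{j=1}^g\pi_j(x;\alpha)\frac{f_j(y|x)}{F_j(\tau|x)}1\{y\le\tau\}+\pi_{g+1}(x;\alpha)\frac{h(y|x)}{1-H(\tau|x)}1\{y>\tau\},\tag{2.1}
$$
where $\pi_j(x;\alpha)\propto e^{\alpha_j^Tx}$ and $\alpha_{g+1}=0$. We collect the parameters as
$$
\alpha=(\alpha_1,\dots,\alpha_g),\qquad \omega=(\beta,\phi,\theta,\nu),\qquad\Phi=(\alpha,\omega),\qquad\vartheta=(\Phi,\tau).
$$
The parameter space $\Theta=\Omega\times\mathcal T$ is compact, and $g$ and $D$ are fixed.

Let $\vartheta_0=(\Phi_0,\tau_0)$ be the true parameter. Denote by $p^-(y|x)$ and $p^+(y|x)$ the body and tail terms of (2.1) at $\vartheta_0$, with the indicators removed. Both are defined for all $y>0$, and we set
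$$
\Delta(y,x)=\log\{p^-(y|x)/p^+(y|x)\}.
$$
The function $\Delta(\cdot,x)$ is analytic and tends to $-\infty$ as $y\to\infty$. It therefore vanishes on no interval.

## 3 Feature selection method

Given i.i.d. observations $(Y_i,x_i)$, $i\le n$, let $\mathcal L_n(\vartheta)=\sum_i\log h_Y(Y_i|x_i;\vartheta)$. The group-fused penalty of FTW is
$$
\mathcal P_n(\Phi)=\sum_{l=1}^Kp_{ln}(|C_l\Phi|).
$$
Each contrast $C_l\Phi$ is one of $c_l^T\alpha$, $c_l^T\beta$ and $c_l^T\nu$, where $\alpha$ and $\beta$ are viewed as $D\times g$ matrices. The fixed vector $c_l$ typically picks out a coefficient or the difference of two levels. Its first coordinate is zero, so intercepts are not penalized.

Our estimator $\hat\vartheta=(\hat\Phi,\hat\tau)$ is any measurable global maximizer of $\mathcal L_n-\mathcal P_n$ over $\Theta$. To ensure that maxima exist, we also allow left limits $\tau-$ as thresholds. All bounds below are uniform in $\tau$ and pass to these limits.

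The true reduced model is described by
$$
\mathcal Z=\{l:C_l\Phi_0=0\},\qquad\mathcal S=\{\Phi:C_l\Phi=0\text{ for all }l\in\mathcal Z\}.
$$
In $\mathcal S$, every $\alpha_j$ ranges over one subspace $\mathcal S_1\subseteq\mathbb R^D$, which contains the intercept direction. Let $\mathcal I$ be the Fisher information for $\Phi\in\mathcal S$ at $\vartheta_0$ with the threshold known. We use orthonormal coordinates on $\mathcal S$.

Let $\tilde\Phi(\tau)$ maximize $\mathcal L_n(\cdot,\tau)$ over $\Omega\cap\mathcal S$. The oracle estimator and the profile log-likelihood ratio are
$$
\hat\Phi^{\rm or}=\tilde\Phi(\tau_0),\qquad T_n(\tau)=\max_{\tau'}\mathcal L_n(\tilde\Phi(\tau'),\tau')-\mathcal L_n(\tilde\Phi(\tau),\tau).
$$

## 4 Asymptotic properties

Throughout this section we assume **H1–H3** and **R1–R3** of Appendices A.1 and A.2. These cover SCAD with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, together with bounded covariates of any type. Unless stated otherwise, $\vartheta_0$ may depend on $n$ in any way within the compact set $\mathcal K$ of **R3**. The results are therefore uniform over $\mathcal K$.

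Moving the threshold from $\tau_0$ to $\tau$ has two effects. First, the claims between the two thresholds change branch. We measure this by
$$
\Lambda(\tau)=E\big[|\chi_\tau(Y)|\Delta(Y,x)^2\big],\qquad\chi_\tau(y)=1\{y\le\tau\}-1\{y\le\tau_0\}.
$$
Second, the truncation constants change. In (2.1), the weight of $f_j$ relative to $h$ is $\exp\{\alpha_j^Tx-G_j(x;\omega,\tau)\}$, where
$$
G_j(x;\omega,\tau)=\log F_j(\tau|x)-\log\{1-H(\tau|x)\}.
$$
Orthogonal projection in $L^2(P_x)$ onto $\{a^Tx:a\in\mathcal S_1\}$ gives
$$
G_j(x;\omega_0,\tau)-G_j(x;\omega_0,\tau_0)=a_j(\tau)^Tx+R_j(x;\tau).\tag{4.1}
$$
The mixing coefficients can absorb the first term but not the residual $R=(R_1,\dots,R_g)$. Let $A(\tau)\in\mathcal S$ have $\alpha$-part $(a_1(\tau),\dots,a_g(\tau))$ and $\omega$-part zero. Define
$$
\rho(\tau)=\Lambda(\tau)+\|R(\cdot;\tau)\|^2.
$$

**Theorem 1.**

(a) *Consistency of feature selection: with probability tending to one, $\{l:C_l\hat\Phi=0\}=\mathcal Z$ and $\hat\vartheta$ maximizes $\mathcal L_n$ over $(\Omega\cap\mathcal S)\times\mathcal T$.*

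(b) *Rates: $\hat\vartheta-\vartheta_0=o_P(1)$, and*
$$
\rho(\hat\tau)=O_P(n^{-1}),\qquad\hat\Phi-\Phi_0=A(\hat\tau)+O_P(n^{-1/2}).
$$
*Both $|\hat\omega-\omega_0|$ and the Hellinger distance between the fitted and true laws are $O_P(n^{-1/2})$.*

The next theorem says exactly when the oracle property survives estimation of the threshold. Let
$$
d_n=\|\Delta(\tau_0,\cdot)\|
$$
be the root mean square jump of the true log-density.

**Theorem 2.** *We have $\sqrt n\,\mathcal I^{1/2}(\hat\Phi^{\rm or}-\Phi_0)\overset d\to\mathcal N(0,\mathrm{Id})$, and*
$$
\sqrt n(\hat\Phi-\hat\Phi^{\rm or})\overset P\to0\quad\text{if and only if}\quad n^{1/4}d_n\to\infty.\tag{4.2}
$$
*If $R\equiv0$ for all $n$, then $\sqrt n(\hat\omega-\hat\omega^{\rm or})\overset P\to0$ for every sequence $d_n$.*

Thus, if the density jumps at a fixed parameter, the conclusions of FTW hold without knowing the threshold.

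We now fix $\vartheta_0$ and describe all remaining cases. Put
$$
k=\min\{i\ge0:\|\partial_y^i\Delta(\tau_0,\cdot)\|>0\},\qquad m=\inf\{i\ge1:\|\partial_\tau^iR(\cdot;\tau_0)\|>0\},
$$
and $r=\min(2k+1,2m)$. By analyticity $k$ is finite, while $m=\infty$ is possible. Taylor expansion gives $\rho(\tau)\asymp|\tau-\tau_0|^r$ near $\tau_0$.

**Theorem 3.** *Let $\vartheta_0$ be fixed. Then $\hat\tau-\tau_0=O_P(n^{-1/r})$. In each case below the convergences hold jointly, and $Z\sim\mathcal N(0,\mathcal I^{-1})$ is independent of $J$, $\mathbb B$ and $Z_0$.*

(a) *Suppose $r=1$. Let $\{(t_i,x_i')\}$ be a Poisson process with intensity $p^-(\tau_0|x)\,dt\,P_x(dx)$ for $t<0$ and $p^+(\tau_0|x)\,dt\,P_x(dx)$ for $t>0$. Put $\upsilon=E[p^-(\tau_0|x)-p^+(\tau_0|x)]$ and*
$$
J(t)=\sum_i\big(1\{t_i\le t\}-1\{t_i\le0\}\big)\Delta(\tau_0,x_i')-\upsilon t.
$$
*Then $\sqrt n(\hat\Phi-\Phi_0)\overset d\to Z$ and $T_n(\tau_0)\overset d\to\sup J$. If $\upsilon\ne0$, then $n(\hat\tau-\tau_0)$ converges in law to the unique maximizer of $\max\{J(t),J(t-)\}$.*

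(b) *Suppose $r=2k+1\ge3$. Let $\mathbb B$ be a two-sided standard Brownian motion, and let $U$ maximize $J(t)=\mathbb B(t)-|t|/2$. Put*
$$
\Lambda_0=\frac{E\big[p^-(\tau_0|x)\{\partial_y^k\Delta(\tau_0,x)\}^2\big]}{r\,(k!)^2}.
$$
*Then*
$$
n\Lambda_0(\hat\tau-\tau_0)^r\overset d\to U,\qquad\sqrt n\{\hat\Phi-\Phi_0-A(\hat\tau)\}\overset d\to Z,\qquad T_n(\tau_0)\overset d\to\sup J.
$$

(c) *Suppose $r=2m$. Let $S_0$ be the score for $\Phi\in\mathcal S$, and let $\pi_j^*(Y,x)$ be the posterior probability of component $j$. Put*
$$
\Xi=-\frac1{m!}\sum_{j=1}^g\{\pi_j^*(Y,x)-\pi_j(x;\alpha_0)\}\,\partial_\tau^mR_j(x;\tau_0),\qquad b=\mathcal I^{-1}E[S_0\Xi].
$$
*The variance $\sigma^2=E(\Xi-b^TS_0)^2$ is positive. With $Z_0$ standard normal, let $U=Z_0/\sigma$ for odd $m$ and $U=\max(Z_0,0)/\sigma$ for even $m$. Then*
$$
\sqrt n(\hat\tau-\tau_0)^m\overset d\to U,\qquad\sqrt n\{\hat\Phi-\Phi_0-A(\hat\tau)\}\overset d\to Z-bU,\qquad T_n(\tau_0)\overset d\to\sigma^2U^2/2.
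$$

We always have $a_j'(\tau_0)\ne0$; see (A.1). In case (b), therefore, $\hat\omega$ has its oracle limit law, whereas
$$
n^{1/r}(\hat\alpha_j-\alpha_{0j})\overset d\to a_j'(\tau_0)(U/\Lambda_0)^{1/r}.
$$
A Wald interval that treats $\hat\tau$ as known then has asymptotic coverage zero for some coordinate of each $\alpha_j$. Feature selection is nevertheless consistent.

No other estimator avoids these losses.

**Theorem 4.** *For $\tau_1\in\mathcal T$, put $\vartheta_1=(\Phi_1,\tau_1)$ with $\Phi_1=\Phi_0+A(\tau_1)$.*

(a) *For every $M$ there is $c>0$ such that the following holds for large $n$ whenever $n\rho(\tau_1)\le M$. The parameter $\vartheta_1$ lies in $\Theta$ and has the same set $\mathcal Z$, and all estimators $\check\tau,\check\Phi$ satisfy*
$$
\max_{i=0,1}P_{\vartheta_i}\big(|\check\tau-\tau_i|\ge\tfrac12|\tau_1-\tau_0|\big)\ge c,\qquad\max_{i=0,1}P_{\vartheta_i}\big(|\check\Phi-\Phi_i|\ge c|\tau_1-\tau_0|\big)\ge c.
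$$

(b) *Let $d_n=O(n^{-1/4})$ and $\tau_1=\tau_0+n^{-1/2}$. No estimator satisfies $\sqrt n\{\check\Phi-\tilde\Phi(\tau_i)\}\to0$ in $P_{\vartheta_i}$-probability for both $i=0$ and $i=1$.*

At a fixed parameter, the choice $\tau_1=\tau_0+n^{-1/r}$ shows that $n^{-1/r}$ is the local minimax rate for $\tau$. It is also the local minimax rate for $\Phi$ when $r\ge2$.

We turn to confidence sets. In their construction, $\tilde\Phi$ and $T_n$ are computed in the model selected by $\hat\Phi$.

- **Likelihood ratio set.** Let $\mathcal C_n^0=\{\tau:T_n(\tau)\le-\log(1-\sqrt{1-\kappa})\}$. This critical value is due to Siegmund (1988); see also Hansen (2000).
- **Bootstrap set.** For each $\tau$, simulate responses from $(\tilde\Phi(\tau),\tau)$, keeping the covariates and the selected model fixed. Let $q_n(\tau)$ be the $(1-\kappa)$-quantile of the law of the recomputed $T_n(\tau)$. Fix any $\epsilon_0>0$ and any $M_n\to\infty$ with $M_n=o(n)$. Put
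$$
\mathcal C_n=\{\tau:T_n(\tau)\le\min(q_n(\tau)+\epsilon_0,M_n)\}.
$$
Bootstrap test inversion is used by Dümbgen (1991) and Hidalgo, Lee and Seo (2019). Gong and Seo (2022) study its uniform validity in a panel threshold model.
- **Coefficient set.** For a fixed vector $e$, let $\mathcal W_n$ be the union over $\tau\in\mathcal C_n$ of the level $1-\kappa'$ Wald intervals for $e^T\Phi$ that treat $\tau$ as known. Each uses the average conditional Fisher information at $(\tilde\Phi(\tau),\tau)$, and is $\mathbb R$ if that matrix is singular.

**Theorem 5.**

(a) *For fixed $\vartheta_0$, $\liminf P(\tau_0\in\mathcal C_n^0)\ge1-\kappa$, and $\mathcal C_n^0$ has diameter $O_P(n^{-1/r})$.*

(b) *Along every sequence in $\mathcal K$,*
$$
\liminf P(\tau_0\in\mathcal C_n)\ge1-\kappa,\qquad\liminf P(e^T\Phi_0\in\mathcal W_n)\ge1-\kappa-\kappa',
$$
*and $\sup_{\tau\in\mathcal C_n}\rho(\tau)=O_P(M_n/n)$.*

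## 5 Examples

### 5.1 Every odd exponent occurs

Let all slopes be zero. The left side of (4.1) is then constant in $x$, so $m=\infty$.

The Lomax density is the Laplace transform of a positive density. Hence $(-1)^ih^{(i)}(\tau_0)$, $i\ge0$, are the moments of a positive density on $(0,\infty)$. Gaussian quadrature gives weights $w_j>0$ and distinct nodes $s_j>0$ such that
$$
\sum_{j=1}^gw_j(y/\tau_0)^{e_j}e^{-s_j(y-\tau_0)},\qquad\text{with all }e_j=0,
$$
has the same derivatives of orders $0,\dots,2g-1$ at $\tau_0$ as $h$.

The Jacobian of these derivatives in $(w,s)$ is a rescaled confluent Vandermonde matrix, so it is nonsingular. By the implicit function theorem we may take the $e_j$ small and distinct, and still match these derivatives or any nearby values. The resulting Gamma mixtures have $1/\phi_j=1+e_j$, as permitted by **R3**. Any positive weights can be produced by the intercepts of $\alpha$.

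Thus every $k\le2g-1$ occurs, and so does some $k\ge2g$. With five body components, the number used by FTW, there are parameters near which neither $\tau$ nor $\alpha$ can be estimated faster than $n^{-1/21}$.

### 5.2 Feature selection can improve the rate

Let $x=(1,v,v^2)^T$ with $v$ uniform on $\{-1,0,1\}$. Take $\beta$ without slopes, $\nu=(\nu_1,\nu_2,0)^T$ with $\nu_2\ne0$, and $\alpha_j=\nu+(b_j,0,0)^T$. Choose the $b_j$ so that
$$
(\theta+\tau_0)\sum_je^{b_j}f_j(\tau_0)/F_j(\tau_0)=1.
$$
Then $\Delta(\tau_0,x)=0$ for all $x$. Both $\partial_y\Delta(\tau_0,x)$ and $\partial_\tau G_j(x;\omega_0,\tau_0)$ equal a constant plus $e^{\nu_1+\nu_2v}/(\theta+\tau_0)$. In particular $k=1$.

Without a penalty, the functions $a^Tx$ include all functions of $v$, so $m=\infty$ and $r=3$. If the coefficients of $v^2$ are penalized, the reduced model contains only affine functions of $v$, so $m=1$ and $r=2$. Feature selection thus improves the rate of $\hat\alpha$ and $\hat\tau$ from $n^{-1/3}$ to $n^{-1/2}$, although the dimension is fixed.

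## 6 Discussions

Estimating the splicing threshold preserves selection consistency and the $\sqrt n$-rate of the body and tail parameters. The slow rates fall on the mixing coefficients, and the full oracle property holds precisely when the jump is of larger order than $n^{-1/4}$.

The results have several limits. They assume a correctly specified model with known $g$, fixed $D$ and bounded covariates. They concern global maximizers and give no guarantee that an EM algorithm finds one. The penalty must become flat away from zero, which excludes the unweighted LASSO. For $r=2m$ with even $m$, Theorem 3 determines the limit law of $|\hat\tau-\tau_0|$ but not that of its sign. A natural next step is a threshold that depends on covariates.

## References

- Balakrishna, N. (2026). Robust M-estimation for spliced power-law models under cusp-type non-regularity. arXiv:2610.30624.
- Belzile, L. R. and Davison, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.
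- Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Ann. Statist.* 21.
- Chernoff, H. and Rubin, H. (1956). The estimation of the location of a discontinuity in density. *Proc. Third Berkeley Symp.* 1.
- Cooray, K. and Ananda, M. M. A. (2005). Modeling actuarial data with a composite lognormal-Pareto model. *Scand. Actuar. J.*
- Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Ann. Statist.* 19.
- Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.
- Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. *Ann. Statist.* 3.
- Fung, T. C., Tzougas, G. and Wüthrich, M. V. (2021). Mixture composite regression models with multi-type feature selection. arXiv:2103.07200.
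- Gong, W. and Seo, M. H. (2022). Bootstraps for dynamic panel threshold models. arXiv:2211.04027.
- Gunning, R. C. and Rossi, H. (1965). *Analytic Functions of Several Complex Variables.* Prentice-Hall.
- Hansen, B. E. (2000). Sample splitting and threshold estimation. *Econometrica* 68.
- Hidalgo, J., Lee, J. and Seo, M. H. (2019). Robust inference for threshold regression models. *J. Econometrics* 210.
- Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44.
- Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.
- Khalili, A. (2010). New estimation and feature selection methods in mixture-of-experts models. *Canad. J. Statist.* 38.
- Khalili, A. and Chen, J. (2007). Variable selection in finite mixture of regression models. *J. Amer. Statist. Assoc.* 102.
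- Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.
- Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2018). Oracle estimation of a change point in high-dimensional quantile regression. *J. Amer. Statist. Assoc.* 113.
- Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.
- Reynkens, T., Verbelen, R., Beirlant, J. and Antonio, K. (2017). Modelling censored losses using splicing. *Insurance Math. Econom.* 77.
- Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6.
- Siegmund, D. (1988). Confidence sets in change-point problems. *Int. Statist. Rev.* 56.
- Städler, N., Bühlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST* 19.
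- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.

## Appendix A Supplementary information for Section 4

The comparison of the penalty slope with the score follows Fan and Li (2001). The use of finitely generated ideals to handle degenerate likelihoods is familiar from singular learning theory (Watanabe, 2009). The main step here is Lemma 5, an expansion that holds uniformly across all types of splice.

### A.1 Assumptions on the penalty functions

The functions $p_{ln}$ may depend on the data. We write $p_{ln}'$ for the right derivative.

**H1.** Each $p_{ln}$ is continuous, concave and nondecreasing on $[0,\infty)$, with $p_{ln}(0)=0$.

**H2.** For $l\notin\mathcal Z$ and each fixed $\psi>0$, we have $p_{ln}(\psi)=o_P(n)$ and $P(p_{ln}'(\psi)=0)\to1$.

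**H3.** For $l\in\mathcal Z$, we have $p_{ln}'(n^{-1/2})/\sqrt n\to\infty$ in probability.

These hold for $n$ times the SCAD or minimax concave penalty when $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. They also hold for the reweighted LASSO $p_{ln}(\psi)=n(\lambda_n-|C_l\bar\Phi|)_+\psi$ with such $\lambda_n$, if the pilot estimator satisfies $\bar\Phi-\Phi_0=o_P(\lambda_n)$. The unpenalized case $K=0$ is included.

### A.2 Regularity conditions

**R1.** The law $P_x$ is fixed and has compact support $\mathcal X$. The matrix $E[xx^T]$ is positive definite.

**R2.** The set $\Omega$ is a compact subset of $\{0<\phi_1\le\dots\le\phi_g,\ \theta>0\}$, and $\mathcal T\subset(0,\infty)$ is a compact interval.

**R3.** The true parameter lies in a compact set $\mathcal K\subset\operatorname{int}\Theta$. All points of $\mathcal K$ have the same set $\mathcal Z$ and satisfy $1/\phi_i-1/\phi_j\ne1$ for all $i,j$.

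The ordering in **R2** fixes the labels, and it is strict on $\mathcal K$. The last condition in **R3** excludes a known singularity of Gamma mixtures (Ho and Nguyen, 2016). Compactness keeps the nonzero contrasts away from zero. Some such separation is needed for any uniform oracle theorem (Leeb and Pötscher, 2008).

### A.3 Preliminary results

By passing to subsequences, we may assume $\vartheta_0\to\vartheta_*\in\mathcal K$. We write $\delta=\tau-\tau_0$. The constants $c,C>0$ do not depend on $n$.

The derivative $\partial_\tau G_j=f_j/F_j+h/(1-H)$ lies between two positive constants. Also $ER_j=0$, because $\mathcal S_1$ contains the intercept direction. Hence (4.1) gives
$$
c|\delta|\le|a_j(\tau)|\le C|\delta|,\qquad\|R(\cdot;\tau)\|\le C|\delta|.\tag{A.1}
$$
The function $\Lambda$ is continuous in $(\tau,\vartheta_0)$, positive for $\delta\ne0$, and monotone on each side of $\tau_0$. By compactness, $\rho(\tau)\to0$ forces $\delta\to0$ uniformly.

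We use two published results.

*Maximal inequality.* Let $X_i(\cdot)$ be i.i.d. right-continuous processes on an interval. Suppose they vanish at a fixed point and have total variation at most $V_i$. Then, for $p\in\{1,4\}$,
$$
E\sup_t\Big|\sum_{i=1}^n\{X_i(t)-EX_i(t)\}\Big|^p\le C\,E\Big(\sum_{i=1}^nV_i^2\Big)^{p/2}.\tag{A.2}
$$
This follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). They apply to the two monotone parts of $X_i$, since a totally ordered class of functions is VC-subgraph.

*Cartan's division theorem* (Gunning and Rossi, 1965, Chapter II, Section D). Let $\gamma_1,\dots,\gamma_N$ be holomorphic on a polydisc $\mathcal U$. There are a smaller concentric polydisc $\mathcal U'$ and a constant $C$ with the following property. Suppose $F$ is bounded and holomorphic on $\mathcal U$, and its germ at the center lies in the ideal generated by the $\gamma_i$. Then $F=\sum_ib_i\gamma_i$ on $\mathcal U'$, with $b_i$ holomorphic and $\sup_{\mathcal U'}|b_i|\le C\sup_{\mathcal U}|F|$.

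We first remove the truncation constants from the model. For $z=((w_j,\log\mu_j,\phi_j)_{j\le g},\theta,\log\eta)$, put
$$
q_z^-=\sum_je^{w_j}f(\cdot;\mu_j,\phi_j),\qquad q_z^+=h(\cdot;\theta,\eta),
$$
$$
p_{z,\tau}(y)=\frac{q_z^-(y)1\{y\le\tau\}+q_z^+(y)1\{y>\tau\}}{N(z,\tau)},
$$
where $N$ is the normalizing constant. Then $h_Y(\cdot|x;\vartheta)=p_{z(x;\vartheta),\tau}$, where the analytic map $z(x;\vartheta)$ has
$$
w_j=\alpha_j^Tx-G_j(x;\omega,\tau),\qquad\log\mu_j=\beta_j^Tx,\qquad\log\eta=\nu^Tx.
$$
Write $z_0=z(x;\vartheta_0)$, and let $\nabla$ denote differentiation in $z$.

On a compact convex set containing all values $z(x;\vartheta)$, direct differentiation gives
$$
|\nabla^i\log p_{z,\tau}(y)|\le C\mathcal E(y),\qquad\mathcal E(y)=(1+|\log y|)^3,\qquad0\le i\le3.\tag{A.3}
$$
All conditional moments of $\mathcal E(Y)$ are uniformly bounded. For $y\in\mathcal T$, both branches are bounded above and away from zero.

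**Lemma 1.** *Every point of $\mathcal K$ is identifiable in $\Theta$. The Fisher information of $z\mapsto p_{z,\tau_0}$ at $z_0$ is positive definite, uniformly over $x\in\mathcal X$ and $\vartheta_0\in\mathcal K$.*

**Proof.** Functions $y^a(\log y)^ie^{-by}$ with distinct triples $(a,i,b)$ have distinct orders of growth at infinity. By analyticity they are linearly independent on every interval.

Suppose that $\vartheta$ and $\vartheta_0$ give the same law. If $\tau\ne\tau_0$, a Gamma mixture is proportional to a Lomax density on an interval, and hence on $(0,\infty)$. This is impossible, so $\tau=\tau_0$.

For almost every $x$, the tail now identifies $\theta$, $\eta$ and $N$. The true dispersions are distinct, so linear independence and the ordering identify every $(w_j,\mu_j,\phi_j)$. Condition **R1** gives first $\omega=\omega_0$ and then $\alpha=\alpha_0$.

Next suppose $e^T\nabla\log p_{z_0,\tau_0}=0$ almost everywhere. On the tail, independence of $1$, $(y+\theta)^{-1}$ and $\log(y+\theta)$ shows that the two tail coordinates of $e$ vanish. Hence $e^T\nabla N=0$, and so $e^T\nabla q^-_{z_0}=0$ on the body.

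The three derivatives of the $j$th body term form a basis of the span of $f_j$, $yf_j$ and $(\log y)f_j$. These $3g$ functions are independent, since $1/\phi_i-1/\phi_j\notin\{0,\pm1\}$ for $i\ne j$. Thus $e=0$. Uniformity follows from continuity and compactness. ∎

**Lemma 2.** *For each $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, $\mathcal L_n(\vartheta)\le\mathcal L_n(\vartheta_0)-cn$ whenever $|\vartheta-\vartheta_0|\ge\varepsilon$.*

**Proof.** On a ball of radius $t$ about $(\Phi,\tau)$, the log-density oscillates by at most $Ct\mathcal E(y)+C1\{|y-\tau|\le t\}$. This bound has mean $O(t)$. A finite cover and Chebyshev's inequality show that $\sup_\vartheta|\mathcal L_n-E\mathcal L_n|=o_P(n)$.

By (A.3) and convergence of the true law in total variation, $E\mathcal L_n(\vartheta)/n$ converges uniformly to $E_{\vartheta_*}\log h_Y(Y|x;\vartheta)$. This limit is continuous. By Lemma 1 its unique maximizer is $\vartheta_*$. ∎

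The next lemma gives a finite-dimensional representation of $R$ that remains valid however small $R$ is.

**Lemma 3.** *Let $v(x;\xi)$ be vector-valued, bounded, and holomorphic in $\xi$ on a polydisc with real center. Suppose it is real for real $\xi$ and Lipschitz in $x\in\mathcal X$, uniformly in $\xi$. Then, on a smaller polydisc and for $P_x$-almost every $x$,*
$$
v(x;\xi)=B(x;\xi)\gamma(\xi),\qquad c\|v(\cdot;\xi)\|\le|\gamma(\xi)|\le C\|v(\cdot;\xi)\|.
$$
*The matrix $B$ and the finite-dimensional vector $\gamma$ are bounded, holomorphic in $\xi$ and real for real $\xi$. The matrix $B$ is Borel in $x$.*

**Proof.** Consider the ideal generated by the germs of all coordinates of $E[v(x;\xi)1\{x\in\mathcal A\}]$, with $\mathcal A$ Borel. The ring of holomorphic germs is Noetherian, so finitely many of these functions generate the ideal. Let $\gamma$ be the vector they form. The Cauchy–Schwarz inequality gives $|\gamma|\le C\|v\|$.

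Let $v^{(i)}$ be the conditional expectation of $v$ given a finite Borel partition of $\mathcal X$ into cells of diameter at most $2^{-i}$. Outside a null set,
$$
v=v^{(0)}+\sum_{i\ge0}(v^{(i+1)}-v^{(i)}),
$$
and the $i$th difference is bounded by $C2^{-i}$. As $x$ varies, each term runs through finitely many holomorphic functions, whose coordinates lie in the ideal.

Apply Cartan's theorem to each of these functions and sum the coefficients. The series converges uniformly and defines $B$. Replacing $B(x;\xi)$ by $\{B(x;\xi)+\overline{B(x;\bar\xi)}\}/2$ makes it real for real $\xi$. Boundedness of $B$ gives $\|v\|\le C|\gamma|$. ∎

In the next two lemmas, $\varepsilon_n\to0$ is any positive sequence. Define the log-likelihood ratio for a change of branch alone:
$$
\ell_\tau=\log\frac{p_{z_0,\tau}(Y)}{p_{z_0,\tau_0}(Y)}=\chi_\tau\Delta-\log E[e^{\chi_\tau\Delta}\mid x],\qquad J_n(\tau)=\sum_i\ell_\tau(Y_i,x_i).
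$$

**Lemma 4.** *Uniformly over $|\delta|\le\varepsilon_n$,*
$$
E\ell_\tau=-E[e^{\chi_\tau\Delta}-1-\chi_\tau\Delta]+o(\Lambda),\qquad\operatorname{Var}\ell_\tau=\Lambda\{1+o(1)\}.\tag{A.4}
$$
*Moreover, on the same range and for all $t>0$,*
$$
E\sup_{n\Lambda(\tau)\le t}|J_n-EJ_n|\le C\sqrt t,\qquad J_n(\tau)\le O_P(1)-cn\Lambda(\tau).\tag{A.5}
$$

**Proof.** By the Cauchy–Schwarz inequality,
$$
E\Big(\int_{\tau_0}^\tau|\Delta(y,x)|\,dy\Big)^2\le C|\delta|\Lambda(\tau).\tag{A.6}
$$
Thus $E[e^{\chi_\tau\Delta}|x]-1$ has second moment $O(|\delta|\Lambda)$. Expanding its logarithm proves (A.4). Since $\Delta$ is bounded on $\mathcal T\times\mathcal X$, we obtain $-C\Lambda\le E\ell_\tau\le-c\Lambda$.

On an interval $[\tau',\tau'']$, the total variation of $\ell_\tau$ is at most
$$
|\Delta(Y,x)|1\{\tau'<Y\le\tau''\}+C\int_{\tau'}^{\tau''}|\Delta(y,x)|\,dy.\tag{A.7}
$$
If the interval lies on one side of $\tau_0$, this has second moment at most $C|\Lambda(\tau'')-\Lambda(\tau')|$. Now (A.2) gives the first bound in (A.5).

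Apply that bound with $t=4^i$, multiply by $4^{-3i/4}$ and sum over $i\ge0$. It follows that $|J_n-EJ_n|\le O_P(1)(1+n\Lambda)^{3/4}$ uniformly. This gives the second bound. ∎

For $\Phi\in\mathcal S$, put $u=\Phi-\Phi_0-A(\tau)\in\mathcal S$. Let $\bar R$ have $w$-coordinates $R_j$ and all other coordinates zero. By (4.1),
$$
z(x;\Phi_0+A(\tau),\tau)-z_0=-\bar R(x;\tau).
$$
Since $z$ is jointly analytic and $\mathcal X$ is compact, Lemma 3 applies to $-\bar R$ as a function of $(\tau,\vartheta_0)$ near $(\tau_*,\vartheta_*)$. It gives $-\bar R=B_2\gamma$ with $|\gamma|\asymp\|R\|$. Hence
$$
z(x;\vartheta)-z_0=B(x;\xi)\zeta,\qquad\xi=(\vartheta,\vartheta_0),\qquad\zeta=(u,\gamma),\qquad B=(B_1,B_2),\tag{A.8}
$$
where $B_1=\int_0^1\partial_\Phi z(x;\Phi-tu,\tau)\,dt$, restricted to $\mathcal S$. The matrix $B$ is bounded and holomorphic near $\xi_*=(\vartheta_*,\vartheta_*)$. Put
$$
B_*(x)=B(x;\xi_*),\qquad s=\nabla\log p_{z_0,\tau_0}(Y),\qquad W_n=n^{-1/2}\sum_iB_*(x_i)^Ts_i,
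$$
and let $\Sigma=\lim\operatorname{Var}(B_*^Ts)$. Let $\mathcal G_n$ be the $\sigma$-field generated by all $x_i$ and all $Y_i1\{|Y_i-\tau_0|\le\varepsilon_n\}$. The process $J_n$ is $\mathcal G_n$-measurable on $|\delta|\le\varepsilon_n$.

**Lemma 5.**

(i) *The conditional law of $W_n$ given $\mathcal G_n$ converges weakly to $\mathcal N(0,\Sigma)$, in probability.*

(ii) *For large $n$, we have $\zeta^T\Sigma\zeta\ge c|\zeta|^2$ for all $u\in\mathcal S$ and $|\delta|\le\varepsilon_n$.*

(iii) *Uniformly over $\Phi\in\mathcal S$ and $|\vartheta-\vartheta_0|\le\varepsilon_n$,*
$$
\mathcal L_n(\vartheta)-\mathcal L_n(\vartheta_0)=J_n(\tau)+\sqrt n\,W_n^T\zeta-\tfrac n2\zeta^T\Sigma\zeta+o_P(1+n|\zeta|^2+n\Lambda),\tag{A.9}
$$
$$
\mathcal L_n(\vartheta)-\mathcal L_n(\vartheta_0)\le O_P(1)-cn\{|u|^2+\rho(\tau)\},\tag{A.10}
$$
$$
|\partial_\Phi\mathcal L_n(\vartheta)|=O_P\big(\sqrt n+n\{|u|^2+\rho(\tau)\}^{1/2}\big).\tag{A.11}
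$$
*The same statements hold with $\mathcal S$ replaced by the whole space, after redefining the projection (4.1) accordingly.*

**Proof.** (i) Put $V=B_*^Ts$, so that $E[V|x]=0$. The window $|Y-\tau_0|\le\varepsilon_n$ has conditional probability $O(\varepsilon_n)$, and $V$ is bounded on it. The vectors $E[V_i|\mathcal G_n]$ are therefore i.i.d. and centered, with second moment $O(\varepsilon_n)$. Hence $E[W_n|\mathcal G_n]\to0$ in $L^2$.

Given $\mathcal G_n$, the $V_i$ are independent. Their average conditional covariance tends to $\Sigma$ by Chebyshev's inequality. The sum of the conditional third absolute moments of $V_i/\sqrt n$ has expectation $O(n^{-1/2})$. Lyapunov's theorem gives the claim.

(ii) The coordinates of $\partial_\Phi z(x;\vartheta_*)u-\bar R$ other than $w$ have $L^2$-norm at least $c|u_\omega|$, by **R1**. Its $w_j$-coordinate is
$$
u_{\alpha_j}^Tx-R_j+O(|u_\omega|),
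$$
and the first two terms are orthogonal. Its squared norm is thus at least $c(|u|^2+\|R\|^2)$. This vector differs from $B_*\zeta$ by $o(|\gamma|)$, uniformly in $x$. Now apply Lemma 1.

(iii) Let $\psi_\tau=\nabla\log p_{z_0,\tau}(Y)-s$. By (A.8) and Taylor's formula, one observation contributes
$$
\ell_\tau+\zeta^TB^Ts+\zeta^TB^T\psi_\tau+\tfrac12\zeta^TB^T\nabla^2\log p_{\bar z,\tau}(Y)B\zeta
$$
to the left side of (A.9), where $|\bar z-z_0|\le C\varepsilon_n$. We treat the last three terms in turn.

*The score term.* The function $\xi\mapsto n^{-1/2}\sum_iB(x_i;\xi)^Ts_i$ is holomorphic and has bounded second moment on a fixed polydisc. Cauchy's formula bounds it and its derivative on a smaller polydisc by a constant times the average of its modulus over a torus. Both are therefore uniformly $O_P(1)$. As $\xi\to\xi_*$, the function equals $W_n+o_P(1)$ uniformly.

*The cross term.* We have
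$$
\psi_\tau=\chi_\tau\nabla\log(q_{z_0}^-/q_{z_0}^+)-\nabla\log N(z_0,\tau)+\nabla\log N(z_0,\tau_0).
$$
Its total variation over $|\delta|\le\varepsilon_n$ has second moment $O(\varepsilon_n)$. Apply (A.2) for each $\xi$ and then Cauchy's formula. The centered sum of $B^T\psi_\tau$ is $O_P(\sqrt{n\varepsilon_n})$, uniformly in $(\xi,\tau)$.

For the mean, we use $\int(\nabla\log p_{z_0,\tau})p_{z_0,\tau}\,dy=0$. This gives
$$
E[\psi_\tau|x]=-\int_{\tau_0}^\tau\nabla\log p_{z_0,\tau}(y)\,\{p^-(y|x)-p^+(y|x)\}\,dy.
$$
By (A.6), $|E[B^T\psi_\tau]|\le C(\varepsilon_n\Lambda)^{1/2}$. The sum of the cross terms is thus $o_P(\sqrt n|\zeta|+n|\zeta|\Lambda^{1/2})$.

*The quadratic term.* The Hessian differs from $\nabla^2\log p_{z_0,\tau_0}(Y)$ by at most
$$
C\varepsilon_n\mathcal E(Y)+C1\{|Y-\tau_0|\le\varepsilon_n\},
$$
and $B-B_*=o(1)$ uniformly. The law of large numbers and the information identity show that the quadratic terms sum to $-n\zeta^T\Sigma\zeta/2+o_P(n|\zeta|^2)$. This proves (A.9).

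Inequality (A.10) follows from (A.9), (A.5) and part (ii).

Finally,
$$
\partial_\Phi\mathcal L_n=\sum_i\partial_\Phi z(x_i;\vartheta)^T\{s_i+\psi_{\tau,i}+O(\mathcal E(Y_i)|\zeta|)\}.
$$
The bounds for the score and cross terms apply with $\partial_\Phi z$ in place of $B$. They give (A.11).

None of these arguments changes when $\mathcal S$ is the whole space. ∎

From now on we let $\varepsilon_n$ decrease slowly. The $\varepsilon_n$-ball then contains all points with $|u|^2+\rho(\tau)\le n^{-1/2}$. With probability tending to one, it also contains each consistent estimator under consideration.

### A.4 Proof of Theorem 1

Conditions **H1** and **H2** give $\mathcal P_n(\Phi_0)=o_P(n)$. By Lemma 2, $\hat\vartheta$ is consistent. By **H2** and **R3**, with probability tending to one, the penalty terms with $l\notin\mathcal Z$ are constant on a ball of fixed radius about $\Phi_0$. The corresponding contrasts are nonzero on that ball.

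Apply (A.10) with $\mathcal S$ replaced by the whole space. With $\hat u$ and $\rho$ defined for that space, we obtain
$$
0\le\sum_{l\in\mathcal Z}p_{ln}(|C_l\hat\Phi|)\le\mathcal L_n(\hat\vartheta)-\mathcal L_n(\vartheta_0)\le O_P(1)-cn\{|\hat u|^2+\rho(\hat\tau)\}.
$$
This has two consequences. First, (A.11) gives $\partial_\Phi\mathcal L_n(\hat\vartheta)=O_P(\sqrt n)$. Second, each penalty in the sum is $O_P(1)$. By concavity and **H3**,
$$
p_{ln}(n^{-1/2})\ge n^{-1/2}p_{ln}'(n^{-1/2})\overset P\to\infty.
$$
Hence $|C_l\hat\Phi|<n^{-1/2}$ for all $l\in\mathcal Z$, with probability tending to one. This step does not use $\sqrt n$-consistency of $\hat\Phi$.

Let $e$ be the component of $\hat\Phi$ orthogonal to $\mathcal S$. For $l\in\mathcal Z$ we have $C_l(\hat\Phi-te)=(1-t)C_le$, and $\sum_{l\in\mathcal Z}|C_le|\ge c|e|$. If $e\ne0$, the right derivative at $t=0$ of the objective along $(\hat\Phi-te,\hat\tau)$ is at least
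$$
|e|\Big\{c\min_{l\in\mathcal Z}p_{ln}'(n^{-1/2})-O_P(\sqrt n)\Big\}.
$$
With probability tending to one, the expression in braces is positive and $\hat\Phi$ is an interior point. Optimality then forces $e=0$.

The penalty is constant on $\mathcal S$ near $\Phi_0$. Maximizers of $\mathcal L_n$ over $(\Omega\cap\mathcal S)\times\mathcal T$ are consistent, by Lemma 2. This proves (a).

Now (A.10), applied to $\mathcal S$ itself, gives $n\{|\hat u|^2+\rho(\hat\tau)\}=O_P(1)$.

It remains to bound the Hellinger distance $d_H$. The information is bounded, so $d_H(p_{z,\tau},p_{z',\tau})\le C|z-z'|$. Also $E\,d_H^2(p_{z_0,\tau},p_{z_0,\tau_0})\le-E\ell_\tau\le C\Lambda$. By (A.8), the laws of one observation satisfy
$$
d_H^2(\vartheta,\vartheta_0)\le C\{|u|^2+\rho(\tau)\}\tag{A.12}
$$
on the $\varepsilon_n$-ball. This completes (b). ∎

### A.5 Proof of Theorem 2

Partition $W_n$ and $\Sigma$ according to $\zeta=(u,\gamma)$. Note that $\mathcal I\to\Sigma_{11}$. Put
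$$
W_n^\perp=W_{2n}-\Sigma_{21}\Sigma_{11}^{-1}W_{1n},\qquad\Sigma^\perp=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},
$$
$$
Q_n(\tau)=J_n(\tau)+\sqrt n\,\gamma^TW_n^\perp-\tfrac n2\gamma^T\Sigma^\perp\gamma,\qquad u_n^*(\tau)=\Sigma_{11}^{-1}(W_{1n}-\Sigma_{12}\sqrt n\gamma).
$$
By Lemma 5(i), the conditional limits of $W_{1n}$ and $W_n^\perp$ are independent Gaussian vectors. By Lemma 5(ii), $\gamma^T\Sigma^\perp\gamma\ge c|\gamma|^2$ for $\gamma=\gamma(\tau)$.

Complete the square in (A.9). Uniformly over $n(|u|^2+\rho)\le M$, its right side is
$$
\tfrac12W_{1n}^T\Sigma_{11}^{-1}W_{1n}+Q_n(\tau)-\tfrac12\big|\Sigma_{11}^{1/2}\{\sqrt n\,u-u_n^*(\tau)\}\big|^2+o_P(1).
$$
By Lemma 2 and (A.10), both $\hat\vartheta$ and $(\hat\Phi^{\rm or},\tau_0)$ lie in such a set with probability close to one when $M$ is large. Compare each with the points $u=u_n^*(\tau)/\sqrt n$. This yields
$$
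\sqrt n\{\hat\Phi-\Phi_0-A(\hat\tau)\}=u_n^*(\hat\tau)+o_P(1),\qquad\sqrt n(\hat\Phi^{\rm or}-\Phi_0)=\Sigma_{11}^{-1}W_{1n}+o_P(1),\tag{A.13}
$$
and, for each $M$,
$$
T_n(\tau_0)=Q_n(\hat\tau)+o_P(1),\qquad Q_n(\hat\tau)\ge\sup_{n\rho(\tau)\le M}Q_n(\tau)-o_P(1).\tag{A.14}
$$
Equation (A.13) proves the normality of $\hat\Phi^{\rm or}$. It also proves the assertion for $R\equiv0$, since then $\gamma=0$. We prove (4.2) in three steps.

*Step 1: the oracle property is equivalent to $\hat\tau-\tau_0=o_P(n^{-1/2})$.* By (A.13) and (A.1),
$$
|\hat\Phi-\hat\Phi^{\rm or}|\le C|\hat\tau-\tau_0|+o_P(n^{-1/2}).
$$
For the converse, differentiate $\mathcal L_n$ in the direction that adds the same constant to all $g$ intercepts of $\alpha$. This direction lies in $\mathcal S$. Every interior maximizer $\tilde\Phi(\tau)$ therefore satisfies
$$
\sum_i\pi_{g+1}(x_i;\tilde\alpha(\tau))=\sum_i1\{Y_i>\tau\}.
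$$
Subtract the same equation at $\tau_0$. By (A.2), $|\sum_i\chi_\tau(Y_i)|\ge cn|\delta|-o_P(\sqrt n)$, uniformly over $|\delta|\le\varepsilon_n$. Since $\pi_{g+1}$ is Lipschitz in $\alpha$, interior maximizers satisfy
$$
|\tilde\Phi(\tau)-\tilde\Phi(\tau_0)|\ge c|\delta|-o_P(n^{-1/2}).\tag{A.15}
$$
By Theorem 1(a), this applies to $\hat\Phi$ at $\tau=\hat\tau$.

*Step 2: sufficiency.* Since $\Delta$ is Lipschitz in $y$,
$$
\Lambda(\tau)\ge cd_n^2|\delta|-C|\delta|^3,\qquad\rho(\tau)\le C(d_n^2|\delta|+\delta^2).\tag{A.16}
$$
If $n^{1/4}d_n\to\infty$, then $n\Lambda(\tau_0\pm t/\sqrt n)\to\infty$ for each $t>0$. Since $n\Lambda(\hat\tau)=O_P(1)$, monotonicity gives $\hat\tau-\tau_0=o_P(n^{-1/2})$.

*Step 3: necessity.* Suppose that $\hat\tau-\tau_0=o_P(n^{-1/2})$ and that $d_n=O(n^{-1/4})$ along a subsequence. Then $n\rho(\hat\tau)=o_P(1)$ by (A.16). Lemma 4, applied with $t$ decreasing slowly to zero, gives $Q_n(\hat\tau)=o_P(1)$.

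By continuity, choose $\tau_n$ with $n\rho(\tau_n)=1$. Pass to a further subsequence along which $n\Lambda(\tau_n)\to v_1$ and $\sqrt n\gamma(\tau_n)\to\gamma_\infty$.

Since $d_n\to0$, the jump at $\vartheta_*$ vanishes on $\mathcal X$. Hence $\Delta\to0$ uniformly on the window. By (A.4) and Lindeberg's theorem, $J_n(\tau_n)\overset d\to\mathcal N(-v_1/2,v_1)$. Lemma 5(i) now gives
$$
Q_n(\tau_n)\overset d\to\mathcal N(-v/2,v),\qquad v=v_1+\gamma_\infty^T\Sigma^\perp\gamma_\infty\ge c>0.
$$
This limit exceeds $1$ with positive probability, which contradicts (A.14). ∎

### A.6 Proof of Theorem 3

The rate follows from Theorem 1 and $\rho\asymp|\delta|^r$. By (A.14), $\hat\tau$ maximizes $Q_n$ up to $o_P(1)$ on each set $|\delta|\le Mn^{-1/r}$ that contains it. It therefore suffices to find the limit of $Q_n$ on these sets and to use (A.13). Independence from $Z$, the limit of $\mathcal I^{-1}W_{1n}$, follows from Lemma 5(i).

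If $r$ is odd, then $2m>r$ and $\sqrt n\gamma\to0$ uniformly on these sets. In that case $Q_n=J_n+o_P(1)$ and $u_n^*=\mathcal I^{-1}W_{1n}+o(1)$.

(a) Uniformly for bounded $t$, the law of large numbers gives
$$
J_n(\tau_0+t/n)=\sum_i\chi_{\tau_0+t/n}(Y_i)\Delta(\tau_0,x_i)-\upsilon t+o_P(1).
$$
On bounded time intervals, the points $(n(Y_i-\tau_0),x_i)$ converge in law to the stated Poisson process. In an almost sure representation, their finitely many locations and marks converge. Hence so do the suprema of the paths over such intervals.

The mean of $J(t)$ is a negative multiple of $|t|$ on each half-line, because $e^a-1-a>0$ for $a\ne0$. Thus $J(t)\to-\infty$ almost surely as $|t|\to\infty$. Tightness of $n(\hat\tau-\tau_0)$ now gives $T_n(\tau_0)\overset d\to\sup J$.

If $\upsilon\ne0$, the supremum is a one-sided limit at a jump time. One-sided limits at two different jump times differ by a sum of jump sizes plus a nonzero multiple of the time between them. Given the jump sizes, this time has a continuous law. The maximizing time is therefore almost surely unique, and approximate maximizers converge to it.

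(b) Put $t=n\Lambda_0\delta^r$. For bounded $t$ we have $n\Lambda(\tau)=|t|+o(1)$, and the summands $\ell_\tau$ tend to zero uniformly. By (A.4) and (A.6), the mean of $J_n$ tends to $-|t|/2$ and its covariance is $nE[\chi_\tau\chi_{\tau'}\Delta^2]+o(1)$. This tends to the covariance of $\mathbb B$. Lindeberg's theorem gives convergence of the finite-dimensional distributions.

For tightness, consider a block of $t$-length $a$ on one side of zero. The variation bound $V$ in (A.7) satisfies $V=o(1)$ uniformly and $nEV^2\le Ca+o(1)$. By (A.2), the centered oscillation on the block has fourth moment at most
$$
C\{(nEV^2)^2+nEV^4\}\le Ca^2+o(1).
$$
A union bound over $O(1/a)$ blocks gives asymptotic equicontinuity. Thus $J_n$ converges locally uniformly in law to $\mathbb B(t)-|t|/2$. This process is continuous and has an almost surely unique maximizer, so the claims follow.

(c) Now $2k+1>r$. Thus $n\Lambda\to0$ and, by Lemma 4, $J_n=o_P(1)$ uniformly on the sets considered.

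The function $\gamma$ is analytic, and $|\gamma|\asymp|\delta|^m$. Hence $\gamma=\gamma_m\delta^m+O(|\delta|^{m+1})$ with $\gamma_m\ne0$. Comparing Taylor coefficients in $B_2\gamma=-\bar R$ gives
$$
B_2(x;\xi_*)\gamma_m=-\partial_\tau^m\bar R(x;\tau_0)/m!.
$$
The $w_j$-coordinate of $s$ is $\pi_j^*-\pi_j$, so $s^TB_2(x;\xi_*)\gamma_m=\Xi$. It follows that
$$
\mathcal I^{-1}\Sigma_{12}\gamma_m=b,\qquad\gamma_m^T\Sigma^\perp\gamma_m=\sigma^2.
$$
Lemma 5(ii) shows that $\sigma^2>0$. With $t=\sqrt n\delta^m$,
$$
Q_n=t\,\gamma_m^TW_n^\perp-\sigma^2t^2/2+o_P(1),\qquad u_n^*=\mathcal I^{-1}W_{1n}-bt+o(1).
$$
Here $\gamma_m^TW_n^\perp\overset d\to\sigma Z_0$. As $M$ grows, the range of $t$ exhausts $\mathbb R$ for odd $m$ and $[0,\infty)$ for even $m$. Maximizing the quadratic proves (c). ∎

### A.7 Proof of Theorem 4

(a) The condition $n\rho(\tau_1)\le M$ implies $\vartheta_1-\vartheta_0\to0$. Since $A(\tau_1)\in\mathcal S$, the parameter $\vartheta_1$ lies in $\Theta$ and has the same set $\mathcal Z$ for large $n$.

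By (A.12) with $u=0$, the Hellinger affinity of the two sample laws is at least $(1-CM/n)^n$. The Cauchy–Schwarz inequality gives
$$
\int\min(dP_{\vartheta_0},dP_{\vartheta_1})\ge\tfrac12(1-CM/n)^{2n}\ge c'>0.\tag{A.17}
$$
Any estimate is at least half the distance between two parameter values away from one of them. By (A.17), the two corresponding error probabilities sum to at least $c'$. Finally, $|\Phi_1-\Phi_0|\ge c|\tau_1-\tau_0|$ by (A.1).

(b) By (A.16), $n\rho(\tau_1)=O(1)$, so (A.17) holds. Under $\vartheta_0$, (A.9) gives $\mathcal L_n(\vartheta_1)=\mathcal L_n(\vartheta_0)+O_P(1)$. Hence $\tilde\Phi(\tau_1)$ is consistent, by Lemma 2. By (A.15), $\sqrt n|\tilde\Phi(\tau_1)-\tilde\Phi(\tau_0)|\ge c$ with probability tending to one.

Suppose $\check\Phi$ has the stated property under $\vartheta_0$. Then the event $\{\sqrt n|\check\Phi-\tilde\Phi(\tau_1)|<c/2\}$ has $P_{\vartheta_0}$-probability tending to zero. By (A.17), its $P_{\vartheta_1}$-probability is at most $1-c'+o(1)$. ∎

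### A.8 Proof of Theorem 5

By Theorem 1 we may assume that the selected model is $\mathcal S$. If $T_n(\tau)\le M$, then $\mathcal L_n(\tilde\Phi(\tau),\tau)\ge\mathcal L_n(\vartheta_0)-M$. For $M=o(n)$, Lemma 2 and (A.10) give $n\rho(\tau)\le CM+O_P(1)$, simultaneously for all such $\tau$. This proves both statements on size.

(a) In cases (a) and (b) of Theorem 3, the two halves of $e^J$ are independent nonnegative martingales starting at $1$. In the Poisson case this follows from the exponential formula and $e^\Delta=p^-/p^+$. Doob's inequality gives
$$
P(\sup J<q)\ge(1-e^{-q})^2.
$$
In case (c) the same bound holds for the limit of $T_n(\tau_0)$, because $P(Z_0^2/2\ge q)\le e^{-q}$. Apply the portmanteau theorem with $q=-\log(1-\sqrt{1-\kappa})$.

(b) Write $T=T_n(\tau_0)$ and $X=(x_1,\dots,x_n)$. Let $\mathbb P_v$ be the conditional law of $T$ given $X$ under $(\Phi_0+v/\sqrt n,\tau_0)$, for $v\in\mathcal S$. Let $d_{BL}$ be the bounded Lipschitz metric. We claim that, for every $L$,
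$$
\sup_{|v|\le L}d_{BL}(\mathbb P_v,\mathbb P_0)\overset P\to0.\tag{A.18}
$$

Fix $v$. By (A.9), the likelihood ratio $\mathcal R_n$ of this parameter to $\vartheta_0$ satisfies
$$
\mathcal R_n=\mathcal R(W_{1n})+o_P(1),\qquad\mathcal R(w)=\exp\{v^Tw-v^T\Sigma_{11}v/2\}.
$$
Let $\mathcal R^a=\min(\mathcal R,a)$, which is bounded and Lipschitz. Let $m_a$ be its mean under $\mathcal N(0,\Sigma_{11})$, so that $m_a\to1$ as $a\to\infty$. Since $E\mathcal R_n=1$,
$$
\limsup_nE|\mathcal R_n-\mathcal R^a(W_{1n})|\le1-m_a.
$$

Next put $T^M=\sup_{n\rho\le M}Q_n$. By (A.14) and Theorem 1, $\limsup_nE\min(|T-T^M|,2)\to0$ as $M\to\infty$. Given $\mathcal G_n$, the variable $T^M$ is a function of $W_n^\perp$ with Lipschitz constant $C\sqrt M$.

Let $\varphi$ range over the $1$-Lipschitz functions bounded by $1$. By Lemma 5(i), the conditional law of $(W_{1n},W_n^\perp)$ approaches a product law in $d_{BL}$. Therefore
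$$
E\sup_\varphi\Big|E\big[\varphi(T^M)\{\mathcal R^a(W_{1n})-m_a\}\mid\mathcal G_n\big]\Big|\to0.
$$
On the other hand,
$$
d_{BL}(\mathbb P_v,\mathbb P_0)=\sup_\varphi\big|E[\varphi(T)(\mathcal R_n-1)\mid X]\big|,
$$
and $X$ is $\mathcal G_n$-measurable. Letting $n$, then $M$, then $a$ tend to infinity proves (A.18) for fixed $v$.

The Hellinger bound in Appendix A.4 shows that $\mathbb P_v$ is Lipschitz in $v$ in total variation, uniformly in $X$ and $n$. A finite net in $|v|\le L$ completes the proof of (A.18).

The bootstrap law at $\tau_0$ is $\mathbb P_v$ with $v=\sqrt n(\hat\Phi^{\rm or}-\Phi_0)=O_P(1)$. Apply (A.18) to piecewise linear functions that decrease from $1$ to $0$ over an interval of length $\epsilon_0$. This gives
$$
\mathbb P_0\big((-\infty,q_n(\tau_0)+\epsilon_0]\big)\ge1-\kappa-o_P(1).
$$
For each small $t>0$, the number $q_n(\tau_0)+\epsilon_0$ is therefore at least the $(1-\kappa-t)$-quantile of $\mathbb P_0$, with probability tending to one. That quantile depends only on $X$, so $T$ is at most that quantile with probability at least $1-\kappa-t$. Also $P(T>M_n)\to0$, because $T=O_P(1)$. This proves the coverage of $\mathcal C_n$.

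Finally, the conditional information is continuous in $(x,\vartheta)$, so its estimate at $\tau_0$ is consistent. By (A.13), the Wald interval at $\tau_0$ has asymptotic coverage at least $1-\kappa'$. It is contained in $\mathcal W_n$ whenever $\tau_0\in\mathcal C_n$, and a union bound finishes the proof. ∎
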